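# Approximating the Convex Envelope Bound of Multicommodity Network Design in Almost-Linear Time: Exact Capacities and Costs of Moderate Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard strong lower bound for multicommodity capacitated network design comes from the residual capacity inequalities or, equivalently, from a disaggregated 0-1 reformulation. Both replace the cost of each arc by its convex envelope. We give a deterministic algorithm that approximates this bound within a factor $1+\varepsilon$ in time $|K||A|^{1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}$, for $|K|$ commodities, $|A|$ arcs and integer data bounded by $U$. It returns Lagrangian multipliers and a fractional solution that satisfies every constraint exactly. Exactness matters, because enlarging the capacities by a factor $1+\varepsilon$ can halve the bound. With a further additive error $1/U$ and a factor $p^{O(1)}$ in the running time, the result holds for all nondecreasing arc costs that are $U$-Lipschitz between integers and satisfy $g((1+1/p)z)\le p\,g(z)$. These costs may have jumps, and need be neither convex nor concave. The algorithm is a decomposition method that needs only polylogarithmically many rounds for fixed $p$ and $\varepsilon$. The exponents are large, and the result is theoretical.

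**Keywords:** *Multicommodity Network Design, Residual Capacity Inequalities, Convex Envelope, Decomposition, Approximation Scheme.*

## 1 Introduction

In the *multicommodity capacitated network design problem* (MCND), we are given a directed network with arc set $A$ and a set $K$ of commodities. Commodity $k$ must send a demand $d_k\ge1$ from its origin to its destination. Capacity on arc $a$ is bought in facilities of size $u_a\ge1$ and cost $f_a\ge0$. Sending all of commodity $k$ through $a$ costs $c^k_a\ge0$. The data are integers, and $D$ denotes the total demand.

Let $x^k_a$ be the fraction of commodity $k$ on arc $a$, and let $\mathcal X^k\subseteq[0,1]^A$ be the polytope of unit flows of that commodity, assumed nonempty. The usual model, denoted $I$, is

$$\min\Big\{\sum_k c^k\cdot x^k+\sum_a f_ay_a:\ x^k\in\mathcal X^k,\ \ \sum_k d_kx^k_a\le u_ay_a,\ \ y_a\in\mathbb Z_+\Big\}.\tag{1}$$

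Its linear programming (LP) relaxation is weak. Magnanti, Mirchandani and Vachani [16] showed that the convex hull of the solutions on one arc is obtained by adding the *residual capacity inequalities*

$$\sum_{k\in P}d_k(1-x^k_a)\ \ge\ \big(d(P)\bmod u_a\big)\big(\lceil d(P)/u_a\rceil-y_a\big),\qquad P\subseteq K.\tag{2}$$

Atamtürk and Rajan [2] separate them in linear time. We write $LP(I^+)$ for the strengthened relaxation. Frangioni and Gendron [9] proved that a disaggregated 0-1 reformulation of pseudo-polynomial size gives the same bound.

The reformulation also applies to other costs $g_a$ of the total flow on an arc [6]. Let $G_a$ be the convex envelope of $x\mapsto g_a(d\cdot x)$ on $[0,1]^K$. The *convex envelope bound* is

$$v^*=\min\Big\{\operatorname{cost}(x)=\sum_kc^k\cdot x^k+\sum_aG_a(x_a):\ x^k\in\mathcal X^k,\ k\in K\Big\}.\tag{3}$$

For $g_a(z)=f_a\lceil z/u_a\rceil$, it is the value of $LP(I^+)$.

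The question behind [9] is how quickly this bound can be computed. That paper compares cutting planes with column-and-row generation, an approach developed further in [10, 18]. The guarantee for these methods is finite convergence. The ellipsoid method gives polynomial time, but far more than the time needed to read the data.

Faster approximation schemes are known for simpler problems. Multicommodity flow reduces to polylogarithmically many minimum-cost flows per commodity [12, 17], and so takes almost-linear time by [4]; see [5, 15] for recent developments. Related techniques have been applied to network design relaxations [3], fractional Steiner forests [11] and fractional facility location [19].

Where these techniques meet capacities, they allow a relative error $\varepsilon$ in capacities or demands. For the bound (3), such an error is not small. Take one arc, one commodity, no routing cost and $d=u+1$. The bound is $2f$, but it falls to $f$ once the capacity is multiplied by $1+1/u$. The inequalities (2) draw their strength from residuals that may be arbitrarily small relative to the capacity.

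In this paper, we show that (3) can nevertheless be approximated in almost-linear time with no change in capacities or demands. For $p\ge2$, call a nondecreasing cost $g$ with $g(0)=0$ *$p$-moderate* if

$$g(z')\le p\,g(z)\quad\text{whenever }0<z\le z'\le\min\{D,(1+1/p)z\}.\tag{4}$$

Every nondecreasing subadditive cost is 2-moderate. This includes the cost of MCND, costs with several facility types, and concave costs. Diseconomies of scale are also allowed: a start-up cost plus $z^\alpha$ is $\max\{3,\alpha\}$-moderate.

Theorem 7 treats $p$-moderate costs that are given by evaluation oracles, bounded by $U$, and $U$-Lipschitz between integers. It solves (3) and its Lagrangian dual, with relative error $\varepsilon$ and additive error $1/U$, in time $|K||A|^{1+o(1)}(p\,\varepsilon^{-1}\log U)^{O(1)}$. For MCND, the error is purely relative (Corollary 8). For fixed $\varepsilon$, approximating the whole bound therefore costs little more than one pass of the separation algorithm. We know of no earlier almost-linear time scheme for this bound.

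The algorithm reroutes the commodities in turn, as in [17]. The new element is the way an arc sets its prices. It posts convex tariffs, and learns a nearly supporting inequality of its envelope in a number of rounds that depends only polylogarithmically on the sizes of the residuals. Two ingredients are borrowed from online learning: following a leader regularized by a barrier [1], and smoothing with exponential tails [14].

Section 2 collects properties of the envelope. Section 3 shows how to learn a supporting inequality when the cost scale of the arc is known, and Section 4 removes this assumption. Section 5 presents the decomposition method. Section 6 discusses the limits of the result, and Section 7 concludes.

We write $v(P)=\sum_{k\in P}v_k$ and $z^+=\max\{z,0\}$. The symbols $\circ$ and $\vee$ denote the componentwise product and maximum. A *minorant* of $G$ is a nondecreasing affine function that is at most $G$ on $[0,1]^K$. All constants in $O(\cdot)$ are absolute.

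## 2 The Convex Envelope of One Arc

In Sections 2–4 we fix an arc and omit its index. A *menu* is a list of segments $(b_s,f_s)$, with integer capacities $0=b_0<\dots<b_J$, $b_J\ge D$, and costs $0=f_0<f_1\le\dots\le f_J$. Its cost function is $g(z)=\min\{f_s:b_s\ge z\}$. Its envelope is given by the multiple choice model [6, 9]:

$$G(x)=\min\Big\{f\cdot y:\ \sum_sy_s=1,\ \ \sum_sx^s\ge x,\ \ 0\le x^s\le y_s\mathbf 1,\ \ d\cdot x^s\le b_sy_s\Big\}.\tag{5}$$

A nondecreasing affine function is a minorant exactly when, for each $s$, it is at most $f_s$ at the points with $d\cdot x\le b_s$. By LP duality, $G$ is touched by a minorant at every point.

### 2.1 Repairing an Approximate Solution

Let $z=\mathbf 1-x$. By the max-flow min-cut theorem, a distribution $y$ is feasible in (5) if and only if

$$\sum_s(d(P)-b_s)^+y_s\le\sum_{k\in P}d_kz_k,\qquad P\subseteq K.\tag{6}$$

Put $\nu_j(y)=\sum_{s\le j}y_s$ and $B_j(y)=\sum_{s\le j}b_sy_s$. The left side of (6) equals $\max_{j<J}\{d(P)\nu_j(y)-B_j(y)\}$. Maximizing over $P$ shows that (6) has the same maximum violation as

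$$\sum_kd_k(\nu_j(y)-z_k)^+\le B_j(y),\qquad 0\le j<J.\tag{7}$$

**Proposition 1** *Let $\eta_0\ge\dots\ge\eta_{J-1}\ge0$ and $\delta\ge0$. If a distribution $y$ satisfies $\sum_kd_k(\nu_j(y)-(1+\eta_j)z_k)^+\le B_j(y)+\delta$ for all $j<J$, then*

$$G(x)\le f\cdot y+\sum_{j<J}\eta_jf_{j+1}+\delta f_J.$$

**Proof.** The numbers $\nu'_j=\nu_j(y)/(1+\eta_j)$ are nondecreasing, so they are the partial sums of a distribution $y'$. We have $B_j(y)=b_j\nu_j(y)-\sum_{i<j}(b_{i+1}-b_i)\nu_i(y)$, and $\eta_i\ge\eta_j$ for $i<j$. Hence $B_j(y')\ge B_j(y)/(1+\eta_j)$. It follows that $y'$ violates (7), and thus (6), by at most $\delta$.

Now replace each $\nu'_j$ by $(\nu'_j-\delta)^+$, which moves mass from the lowest segments to segment $J$. The coefficients on the left of (6) are nonincreasing integers, and the last is zero. The left side therefore vanishes or drops by at least $\delta$, so the new distribution is feasible. The cost bound follows from $f\cdot y=f_J-\sum_{j<J}(f_{j+1}-f_j)\nu_j(y)$. ■

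### 2.2 Cost Scales

Let $\phi(z)=\min_i(\phi_i+\phi'_iz)$ with nonnegative coefficients. Write $\phi[P]=\phi(d(P))$ for $P\ne\emptyset$, and $\phi[\emptyset]=0$. This set function is monotone and submodular. Its polymatroid is

$$\mathcal P(\phi)=\{v\ge0:v(P)\le\phi[P]\ \forall P\}=\Big\{v\ge0:\sum_k(v_k-\phi'_id_k)^+\le\phi_i\ \forall i\Big\}.$$

The *room* of $k$ at $v$ is the largest feasible increase of $v_k$. It can be computed from one running sum per piece of $\phi$. We use two facts from [8]. First, if no element of $P$ has room, then $v(K)\ge\phi[P]$, because a union of tight sets is tight. Second, for $x\in[0,1]^K$,

$$\max_{v\in\mathcal P(\phi)}v\cdot x=\int_0^1\phi[\{k:x_k>\theta\}]\,d\theta.\tag{8}$$

Assume now that $b_J=D\le2^M$ for an integer $M$. Let $\underline b_s$ be the largest power of two not exceeding $b_s$. For a *scale* $\sigma\ge0$, define

$$F_\sigma(z)=\min_{s\ge1}\,(f_s+\sigma)(1+z/\underline b_s),\qquad\|x\|_\sigma=\max_{v\in\mathcal P(F_\sigma)}v\cdot x.$$

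The function $\|\cdot\|_\sigma$ is monotone and subadditive. As $\sigma$ grows, $F_\sigma$ does not decrease and $F_\sigma/\sigma$ does not increase.

The *enlarged menu* at scale $\sigma$ is obtained by adding the segments $(2^i,MF_\sigma(2^i))$, $0\le i\le M$, and deleting dominated segments. Let $G_\sigma$ be its envelope. Then

$$G_\sigma\le G,\qquad G_\sigma(x)\le2M\|x\|_\sigma,\qquad\|x\|_\sigma\le3(G(x)+\sigma).\tag{9}$$

For the second inequality, write $x$ as the average of the indicators of its level sets, and use (8) and $F_\sigma(2z)\le2F_\sigma(z)$. For the third, note that $\|x\|_\sigma\le F_\sigma(d\cdot x)\le3(f_s+\sigma)$ when $0<d\cdot x\le b_s$, and use convexity.

The next result is the only place where the analysis of an arc uses moderate growth.

**Proposition 2** *Suppose that $g$ is $p$-moderate and $3p^2\le M$. Let $\ell^*$ be a minorant with slope $w^*$ that touches $G$ at $\bar x$, and let $\sigma^*=G(\bar x)$. For $\sigma>0$, put $\vartheta=\max\{1,\sigma^*/\sigma\}$. Then, for all $x\in[0,1]^K$,*

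$$w^*\cdot(x\circ(\mathbf 1-\bar x))\le\vartheta M\|x\|_\sigma,\qquad\ell^*(x)\le\vartheta\,G_\sigma(x).$$

**Proof.** Write $\bar x$ as the mean of a random point $r\in[0,1]^K$ with $\mathbb E\,g(d\cdot r)=\sigma^*$. Fix $s\ge1$, put $m=1+d\cdot x/\underline b_s$, and replace $r$ by $r+x\circ(\mathbf 1-r)/(2pm)$.

The load grows by at most $b_s/(2p)$. If $d\cdot r\ge b_s/2$, it grows by a factor at most $1+1/p$. Otherwise it stays below $b_s$. The expected cost of the new point is therefore at most $p\sigma^*+f_s$. Evaluating $\ell^*$ at its mean gives $w^*\cdot(x\circ(\mathbf 1-\bar x))\le2pm(p\sigma^*+f_s)$. Minimizing over $s$, we obtain

$$w^*\cdot(x\circ(\mathbf 1-\bar x))\le2p^2F_{\sigma^*}(d\cdot x)\le2p^2\vartheta F_\sigma(d\cdot x).$$

Applied to indicator vectors, this shows that $w^*\circ(\mathbf 1-\bar x)\in\vartheta M\,\mathcal P(F_\sigma)$, which proves the first claim.

Since $x-\bar x\le x\circ(\mathbf 1-\bar x)$ and $\sigma^*\le F_{\sigma^*}$, we also get $\ell^*(x)\le\vartheta MF_\sigma(d\cdot x)$. Thus $\ell^*/\vartheta$ respects the added segments as well as the original ones. ■

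## 3 Learning a Minorant at a Known Scale

Let $N$ be a sufficiently large power of two. In this section we consider any menu with $J+1\le N$ and $b_J,f_J\le2^N$. Set

$$T=N^{14},\qquad n_0=N^{12},\qquad\beta=N^{10},\qquad\gamma=N^{-8},\qquad\delta=4^{-N}.\tag{10}$$

At most $T$ *requests* $\xi_1,\xi_2,\dots\in[0,1]^K$ arrive, with partial sums $X_t$. The sequence is *regular* if $G(\xi_t)\le1$ for all $t$, and $\xi_{t+1}\le\gamma X_t+\delta\mathbf 1$ for $t\ge n_0$.

Before seeing $\xi_t$ we choose a minorant $\ell_t$, and we then earn $\max\{\ell_t(\xi_t),-N\}$. The aim is to earn almost $nG(X_n/n)$ from the first $n$ requests. We take $\ell_t=0$ for $t\le n_0$.

### 3.1 Choosing the Minorant

We first smooth (7). For $j<J$, let $\tau_j=\min\{1,1/f_{j+1}\}$ and $\alpha_j=\tau_j/N^3$. Let $\rho_j$ be a random variable on $I_j=[1+\alpha_j,1+3\alpha_j]$, with density $\varphi_j(r)$ proportional to $\exp(-N^2|r-1-2\alpha_j|/\alpha_j)$. Direct integration gives

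$$\varphi_j(r)\le\frac{N^2}{\alpha_j}\Big(\min\{\Pr(\rho_j<r),\Pr(\rho_j\ge r)\}+e^{-N^2}\Big).\tag{11}$$

For $\nu,z\ge0$, put $\chi_j(\nu,z)=\mathbb E(\nu-\rho_jz)^+$. This function is convex, positively homogeneous, nonincreasing in $z$, and continuously differentiable where $\nu>0$. It lies between $(\nu-(1+3\alpha_j)z)^+$ and $(\nu-z)^+$. Define

$$S_j(Y,Z)=\delta+B_j(Y)-\sum_kd_k\,\chi_j(\nu_j(Y),Z_k),$$

$$\Psi(Y,Z)=f\cdot Y-\beta\sum_{s\le J}\ln Y_s-\beta\sum_{j<J}\ln S_j(Y,Z).$$

Fix $n\ge n_0$ and let $Z=n\mathbf 1-X_n$. Let $\Phi_n$ be the minimum of $\Psi(Y,Z)$ subject to $\sum_sY_s=n$.

This problem has an interior point. Take an optimal distribution for $X_n/n$, which costs at most 1. Give it total mass $n-\delta/(2D)$, and spread the remaining mass evenly over the segments. The resulting $Y^\circ$ satisfies $f\cdot Y^\circ\le n+1$, $Y^\circ_s\ge2^{-4N}$ and, by (7), $S_j(Y^\circ,Z)\ge\delta/2$.

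Hence there is a unique minimizer $Y$. Put $\mu_j=\beta/S_j(Y,Z)$. The derivative of $\Psi$ at $Y$ towards $Y^\circ$ is zero and each $S_j$ is concave, so

$$f\cdot Y+\beta\sum_s\frac{Y^\circ_s}{Y_s}+\sum_j\mu_jS_j(Y^\circ,Z)\le f\cdot Y^\circ+2N\beta\le2n.\tag{12}$$

In particular, $f\cdot Y\le2n$. Also, all $Y_s$ and $S_j(Y,Z)$ lie between $2^{-O(N)}$ and $2^{O(N)}$, so $|\Phi_n-f\cdot Y|=O(N^{12})$.

Let $W_j=\nu_j(Y)$, and let $(q_{jk},-q'_{jk})$ be the gradient of $\chi_j$ at $(W_j,Z_k)$. Then $0\le q_{jk}\le1$ and $q'_{jk}\ge q_{jk}$. Put $m_j=\sum_kd_kq_{jk}$. The optimality conditions say that, for some $\lambda$,

$$f_s-\beta/Y_s+\sum_{s\le j<J}\mu_j(m_j-b_s)=\lambda,\qquad0\le s\le J.\tag{13}$$

With the damping factors $\kappa_j=\min\{1,\gamma W_j\}$, we choose

$$\ell_{n+1}(x)=\lambda-\sum_{j<J}\kappa_j\mu_j\sum_kd_kq'_{jk}(1-x_k).\tag{14}$$

**Proposition 3** *The function $\ell_{n+1}$ is a minorant of $G$.*

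**Proof.** If $d\cdot x\le b_s$, then $\sum_kd_kq'_{jk}(1-x_k)\ge(m_j-b_s)^+$. It is therefore enough to show that

$$f_s+\sum_{j\ge s}\kappa_j\mu_j(m_j-b_s)^+\ge\lambda.$$

Let $i$ be the first segment with $\gamma Y_i\ge1$. It exists, and the segments below it carry mass at most $n/2$, because $N/\gamma\le n/2$. As $f\cdot Y\le2n$, we have $f_i\le4$. For $j\ge i$ we have $\kappa_j=1$, so (13) settles the case $s\ge i$.

For $s<i$, put $E=\lambda-f_s-\sum_{j\ge i}\mu_j(m_j-b_s)$. We must show that the terms with $s\le j<i$ add up to at least $E$, and we may assume $E>0$. Equation (13) for segment $i$ gives $E\le f_i\le4$. Equation (13) for segment $s$ gives

$$\sum_{s\le j<i}\mu_j(m_j-b_s)^+\ge E+\beta/Y_s\ge\beta/Y_s.$$

Since $\kappa_j\ge\gamma Y_s$ for these $j$, the damped sum is at least $\gamma\beta\ge4$. ■

### 3.2 Bounding the Earnings

**Proposition 4** *For a regular sequence and $n\ge n_0$,*

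$$\max\{\ell_{n+1}(\xi_{n+1}),-N\}\ge\Phi_{n+1}-\Phi_n-O(N^{-2}).$$

**Proof.** Write $\xi=\xi_{n+1}$ and $z=\mathbf 1-\xi$, and let $y$ be optimal in (5) for $\xi$. Then $f\cdot y\le1$, and so $1-\nu_j(y)\le\tau_j$. Put

$$\Delta_j=S_j(Y+y,Z+z)-S_j(Y,Z),\qquad\Theta=\beta\sum_s\frac{y_s}{Y_s}+\sum_j\mu_j\Delta_j.$$

By (7) and the subadditivity of $\chi_j$, each $\Delta_j$ is nonnegative. Using $Y+y$ as a candidate for $\Phi_{n+1}$ gives

$$\Phi_{n+1}-\Phi_n\le f\cdot y-\beta\ln(1+\Theta/\beta).\tag{15}$$

If $\Theta\ge2N$, the right side is at most $-N$ and we are done. Assume therefore that $\Theta<2N$. Then $y\le\gamma Y$, so $\nu_j(y)\le\kappa_j$.

Multiplying (13) by $y_s$, summing over $s$, and substituting in (14), we get

$$\ell_{n+1}(\xi)=f\cdot y-\beta\sum_s\frac{y_s}{Y_s}-\sum_j\mu_j\Delta'_j,\qquad\Delta'_j=B_j(y)-\sum_kd_k\big(q_{jk}\nu_j(y)-q'_{jk}\kappa_jz_k\big).$$

We claim that

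$$\Delta'_j\le(1+O(N^{-3}))\Delta_j+O(De^{-N^2}).\tag{16}$$

Since $\mu_jD\le2^{O(N)}$, the claim gives $\ell_{n+1}(\xi)\ge f\cdot y-\Theta-O(N^{-2})$. The proposition then follows from (15) and $\beta\ln(1+\Theta/\beta)\ge\Theta-2N^2/\beta$.

To prove (16), fix $j$ and write $\nu=\nu_j(y)$ and $z'_k=\min\{z_k,\kappa_j\}$. Then $\kappa_jz_k\le z'_k\le z_k$ and $(\nu-z'_k)^+=(\nu-z_k)^+$. By (7), the number $\Delta^0=B_j(y)-\sum_kd_k(\nu-z'_k)^+$ is nonnegative. Define

$$h_k(r)=(\nu-z'_k)^+-\mathbb E\big[(\nu-\rho_jz'_k)\mathbf 1_{\rho_j<r}\big],\qquad r_k(\theta)=\frac{W_j+\theta\nu}{Z_k+\theta z'_k}\in(0,\infty].$$

The derivative of $\chi_j(W_j+\theta\nu,Z_k+\theta z'_k)$ with respect to $\theta$ is $(\nu-z'_k)^+-h_k(r_k(\theta))$. Therefore

$$\Delta'_j\le\Delta^0+\sum_kd_kh_k(r_k(0)),\qquad\Delta_j\ge\Delta^0+\sum_kd_k\int_0^1h_k(r_k(\theta))\,d\theta.$$

It remains to show that $h_k(r_k(\theta))$ changes little. We can rewrite

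$$h_k(r)=(\nu-z'_k)^+\Pr(\rho_j\ge r)+(z'_k-\nu)^+\Pr(\rho_j<r)+z'_k\,\mathbb E\big[(\rho_j-1)\mathbf 1_{\rho_j<r}\big].$$

This is at least $|\nu-z'_k|+\alpha_jz'_k$ times the minimum appearing in (11). On the other hand, $|h'_k(r)|=|\nu-rz'_k|\varphi_j(r)\le3(|\nu-z'_k|+\alpha_jz'_k)\varphi_j(r)$. By (11), the function $\ln(h_k+2e^{-N^2})$ is $(3N^2/\alpha_j)$-Lipschitz on $I_j$. It is constant on each side of $I_j$.

Whenever $r=r_k(\theta)$ lies in $I_j$, we have $|r'_k(\theta)|\le2|\nu-rz'_k|/W_j$. We show that this is at most $16\gamma\tau_j$.

- If $\tau_j\ge1/4$, it suffices to note that $|\nu-rz'_k|\le2\kappa_j\le2\gamma W_j$.
- If $\tau_j<1/4$, then $f\cdot Y\le2n$ gives $n-W_j\le2n\tau_j$. Hence $W_j\ge n/2$, $\kappa_j=1$ and $z'_k=z_k$. From $r\le1+3\alpha_j$ and $\nu-z_k\ge-\tau_j$, we get
$$X_{n,k}=n-Z_k\le(n-W_j)+\tau_j+3\alpha_j(n+1)\le3n\tau_j.$$
Regularity now gives $\xi_k\le3\gamma n\tau_j+\delta$. Since $\delta\le\tau_j$, it follows that $|\nu-rz_k|\le\xi_k+\tau_j+3\alpha_j\le4\gamma n\tau_j$, which suffices.

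Thus $h_k(r_k(\theta))+2e^{-N^2}$ varies on $[0,1]$ by a factor at most $\exp(48N^2\gamma\tau_j/\alpha_j)=1+O(N^{-3})$. This proves (16). ■

**Proposition 5** *There are minorants $\ell_t$, determined by $t$ and $X_{t-1}$, such that every regular sequence of length $n\le T$ satisfies*

$$\sum_{t\le n}\max\{\ell_t(\xi_t),-N\}\ge nG(X_n/n)-T/N.\tag{17}$$

*The entries of their slopes are multiples of $2^{-3N}$ bounded by $2^{O(N)}$. If the requests have $N^{O(1)}$ bits per entry, these slopes and the values $G(X_n/n)$ can be computed in time $|K|N^{O(1)}$.*

**Proof.** We first prove (17) for the minorants (14), with error $O(N^{12})$ in place of $T/N=N^{13}$. This is trivial for $n\le n_0$. For larger $n$, Proposition 4 and (12) show that the left side is at least

$$\Phi_n-\Phi_{n_0}-O(N^{12})\ge f\cdot Y-O(N^{12}),$$

where $Y$ attains $\Phi_n$. Since all $S_j(Y,Z)$ are positive, Proposition 1 applies to $Y/n$ with $\eta_j=3\alpha_j$ and violation $\delta/n$. It gives $nG(X_n/n)\le f\cdot Y+3n/N^2+1$, as required.

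For the computation we use the ellipsoid method [13]. The function $\Psi(\cdot,Z)$ has at most $N$ variables and is strongly convex with modulus $\beta/T^2$. Its values and gradients, and those of the $S_j$, can be evaluated to $N^{O(1)}$ bits in time $|K|N^{O(1)}$. By (11) and (12), both $\Psi$ and the slope of (14) are $2^{O(N)}$-Lipschitz functions of $Y$ on a ball of radius $2^{-O(N)}$ around the minimizer.

In time $|K|N^{O(1)}$ we therefore obtain a nonnegative slope on the stated grid, within $\ell_1$-distance $2^{-N}$ of the exact one. Lowering the constant term by $2^{-N}$ keeps the function a minorant, at a loss of at most $2^{1-N}$ per request. The constant term is needed only in the analysis.

Finally, $G(X_n/n)$ is the value of an LP in $y$ alone, with constraints (6). These can be separated through (7) in $O(|K|N)$ operations. ■

## 4 A Pricing Rule for One Arc

A *tariff* is a finite list of steps, each with a position $\theta$ and a height $h\ge0$. It defines the convex function $\psi(\xi)=\sum h(\xi-\theta)^+$. An *answer* consists of a number $\xi\in[0,1]$ and a payment for each step. The payment is $h$ if $\xi>\theta$, zero if $\xi<\theta$, and any amount in $[0,h]$ if $\xi=\theta$. The sum of the payments is the *price*. Thus the possible prices are the subgradients of $\psi$ at $\xi$.

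In each of $T$ rounds, the commodities take turns. The arc posts a tariff, and the commodity answers it. Round $t$ produces a request $\xi_t\in[0,1]^K$ and a price vector $w_t$. Let $\bar x=\frac1T\sum_t\xi_t$.

Let $M$ be a sufficiently large power of two, and use the parameters (10) with $N=M^7$.

**Theorem 6** *Consider a $p$-moderate menu with integer costs, such that $J\le M$, $3p^2\le M$, $b_J=D\le2^M$ and $f_J\le2^M$. There is a rule for posting tariffs with $O(M)$ steps such that, for all answers and all $x\in[0,1]^K$,*

$$\frac1T\sum_tw_t\cdot(\xi_t-x)\ \ge\ \big(1-O(1/M)\big)G(\bar x)-\big(1+O(1/M)\big)G(x)-1.\tag{18}$$

*If all answers are multiples of $2^{-N^2}$, so are all positions and heights, and the rule runs in total time $|K|M^{O(1)}$.*

### 4.1 Description of the Rule

The rule maintains a scale $\sigma$, initially 1. Put $H=M+3$, $\Gamma=T/M^4$ and $\Lambda_\sigma=8M^4\sigma$.

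Each scale has its own *toll vectors* $v^1,\dots,v^H$, initially zero, which are kept in $\mathcal P(\Gamma F_\sigma)$. It also has its own list of *recorded requests*, initially empty, with length $n$ and sum $X$. Define

$$R_\sigma=\sum_{i=1}^H2^{-i}v^i(K),\qquad C_\sigma=nG_\sigma(X/n),$$

with $C_\sigma=0$ if $n=0$. The scale is *exhausted* when $R_\sigma$ or $C_\sigma$ is at least $\sigma T/M^2$. An exhausted scale is doubled at once.

A tariff consists of $H$ toll steps and one main step. The tolls make the commodities pay for any sudden increase in the scale. The main step charges the learned price, unless doing so risks a large loss.

*Toll steps.* In the turn of commodity $k$, do the following tentatively for $i=H,\dots,1$. Add to $v^i_k$ its room. If this exhausts the scale, repeat at the new scale. Otherwise, say that $(k,i)$ is *settled* at the current scale. The total amount added for $i$ is the height of a step at position $2^{-i}$.

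Once the answer $\xi$ is known, keep the operations with $2^{-i}<\xi$ and undo those with $2^{-i}>\xi$. If $2^{-i}=\xi$, keep the additions for $i$, in order, up to the amount paid.

*Main step.* At the start of round $t$, apply Proposition 5 to the recorded requests and to the enlarged menu with costs divided by $\Lambda_\sigma$. This menu meets the size conditions of Section 3. Multiplying back gives a minorant $\ell_t$ of $G_\sigma$, with slope $\omega$.

Start an *exposure vector* $e=0$ in $\mathcal P(2MF_\sigma+(N+2)\Lambda_\sigma)$. This polymatroid and $\omega$ stay fixed during the round. If $\omega_k>0$, commodity $k$ faces a step of height $\omega_k$ at position $1-\zeta_k$, where

$$\zeta_k=\min\{2,\ (\text{room of }k\text{ at }e)/\omega_k\},$$

rounded down to a multiple of $2^{-N^2}$. If it pays $w'_{t,k}$ for this step, set $e_k=w'_{t,k}(1-\xi_{t,k})$. A positive payment implies $1-\xi_{t,k}\le\zeta_k$, so $e$ stays in its polymatroid.

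*Recording.* A round is *interrupted* if the tolls change the scale during it. After any other round, append a request $\xi'_t$ to the list of the current scale. If the list has fewer than $n_0$ entries, take $\xi'_t=\xi_t$. Otherwise take $\xi'_{t,k}=\min\{\xi_{t,k},\gamma X_k+\delta\}$.

### 4.2 Proof of Theorem 6

*The number of scales.* We have $C_\sigma\le Tf_J$ and $R_\sigma\le3\Gamma(f_J+\sigma)$. No scale above $M^2f_J$ can therefore be exhausted, and at most $2M$ scales occur.

Let $\hat\sigma$ be the last scale, and let $\Omega=\sum_\sigma(R_\sigma+C_\sigma)$, using final values. If $\hat\sigma>1$, the scale $\hat\sigma/2$ was exhausted. Hence

$$T\hat\sigma/M^3\le T/M^3+2\Omega/M.\tag{19}$$

*The size of the requests.* At the end of any round, let $\sigma$ be the current scale and $\hat x$ the componentwise maximum of all requests so far. We claim that

$$\|\hat x\|_\sigma\le3M^3\sigma.\tag{20}$$

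Let $P_{\sigma',i}$ be the set of $k$ for which $(k,i)$ has been settled at scale $\sigma'$. At the last settlement at that scale, the scale was not exhausted and no element of $P_{\sigma',i}$ had room in $v^i$. Therefore $\Gamma\sum_i2^{-i}F_{\sigma'}[P_{\sigma',i}]<\sigma'T/M^2$. Since $F_\sigma/\sigma\le F_{\sigma'}/\sigma'$, this gives $\sum_i2^{-i}F_\sigma[P_{\sigma',i}]\le M^2\sigma$.

Every $k$ with $\hat x_k>2^{-i}$ belongs to some $P_{\sigma',i}$. By (8) and subadditivity, $\|\hat x\|_\sigma\le2M\cdot M^2\sigma+2^{-H}F_\sigma(D)$. The last term is at most $\sigma$, which proves (20).

By (9) and (20), each request recorded at scale $\sigma$ has $G_\sigma(\xi'_t)\le\Lambda_\sigma$. The recorded sequences are thus regular after the costs are divided by $\Lambda_\sigma$, as Proposition 5 requires. By convexity, each recording increases $C_\sigma$ by at most $\Lambda_\sigma$, so $C_\sigma\le2\sigma T/M^2$. The statements on precision and time now follow from Proposition 5 and the computation of rooms.

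*The main steps.* Consider a round that starts at scale $\sigma$. Since $x-\xi_t\le x\circ(\mathbf 1-\xi_t)$, (8) and (9) give

$$w'_t\cdot(x-\xi_t)\le e\cdot x\le2M\|x\|_\sigma+(N+2)\Lambda_\sigma\le6M\,G(x)+(N+3)\Lambda_\sigma.\tag{21}$$

Call an uninterrupted round *good* if $\ell_t(\xi'_t)\ge-N\Lambda_\sigma$, and *bad* otherwise. In a good round, $\ell_t(\xi_t)\ge-N\Lambda_\sigma$ as well. For every nonempty $P$, (9) and (20) then give

$$\sum_{k\in P}\omega_k(1-\xi_{t,k})=\ell_t(\xi_t\vee\mathbf 1_P)-\ell_t(\xi_t)\le2MF_\sigma[P]+(N+1)\Lambda_\sigma.$$

We always have $e\le\omega\circ(\mathbf 1-\xi_t)$. The room of $k$ in its turn was therefore at least $\omega_k(1-\xi_{t,k})+\Lambda_\sigma$. As $\omega_k\le2^{O(N)}\Lambda_\sigma$, we have $\zeta_k>1-\xi_{t,k}$ even after rounding. Hence $w'_t=\omega$, and

$$w'_t\cdot(\xi_t-x)=\ell_t(\xi_t)-\ell_t(x)\ge\ell_t(\xi'_t)-G(x).$$

By (17), the uninterrupted rounds at scale $\sigma$ satisfy

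$$\sum_t\max\{\ell_t(\xi'_t),-N\Lambda_\sigma\}\ge C_\sigma-\Lambda_\sigma T/N.$$

Each term is at most $\Lambda_\sigma$, so at most $2T/N$ of these rounds are bad. At most one interrupted round starts at each scale. Using (21) for the bad and interrupted rounds, and $\sum_\sigma\Lambda_\sigma\le16M^4\hat\sigma$, we obtain

$$\sum_tw'_t\cdot(\xi_t-x)\ge\sum_\sigma C_\sigma-(1+O(1/M))\,TG(x)-O(T\hat\sigma/M^3).$$

*The tolls.* Let $w''_t=w_t-w'_t$. A toll at position $2^{-i}$ is paid only by answers $\xi\ge2^{-i}$, so $\sum_tw''_t\cdot\xi_t\ge\sum_\sigma R_\sigma$. The vector $\sum_tw''_t$ is the sum of all toll vectors, so $\sum_tw''_t\cdot x\le3H\Gamma\sum_\sigma(G(x)+\sigma)$ by (9). Adding the two kinds of steps gives

$$\sum_tw_t\cdot(\xi_t-x)\ge\Omega-(1+O(1/M))\,TG(x)-O(T\hat\sigma/M^3).\tag{22}$$

*The cost of the average.* Take $\ell^*$, $w^*$ and $\sigma^*=G(\bar x)$ as in Proposition 2, and let $\hat x$ now be the maximum of all $T$ requests. That proposition and (20) give

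$$\Xi:=w^*\cdot(\hat x\circ(\mathbf 1-\bar x))\le3M^4(\hat\sigma+\sigma^*).$$

We split $T\sigma^*=\sum_t\ell^*(\xi_t)$ into three parts.

1. The requests recorded at scale $\sigma$ contribute $n\ell^*(X/n)\le\max\{1,\sigma^*/\sigma\}C_\sigma\le C_\sigma+2\sigma^*T/M^2$. The total over all scales is at most $\Omega+4T\sigma^*/M$.
2. Each of the at most $2M$ interrupted rounds contributes $\ell^*(\xi_t)\le\sigma^*+\Xi$.
3. The remainder is the sum of $w^*\cdot(\xi_t-\xi'_t)$ over the uninterrupted rounds. Fix a scale and a commodity $k$. Whenever $\xi'_{t,k}<\xi_{t,k}$, the number $\gamma X_k+\delta$ is below 1 and is then multiplied by $1+\gamma$. This happens $O(N/\gamma)=O(N^9)$ times. If it happens at all, the first $n_0$ requests of $k$ recorded at that scale, which are unaltered, sum to less than $1/\gamma\le n_0/2$. In that case $1-\bar x_k\ge n_0/(2T)=1/(2N^2)$. The remainder is therefore $O(MN^{11})\,\Xi$.

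Since $M^5N^{11}\le T/M^3$, these bounds give

$$(1-O(1/M))\,TG(\bar x)\le\Omega+O(T\hat\sigma/M^3).\tag{23}$$

Substituting (19) in (22) and (23), and eliminating $\Omega$, yields (18). ■

## 5 The Decomposition Method

Let $L(\pi)$ be the value of the Lagrangian subproblem obtained by dualizing the flow conservation equations with multipliers $\pi$. It is the same for $g_a(d\cdot x)$ as for $G_a(x)$, so $L(\pi)\le v^*$.

We use the following result [4, Theorem 1.1]. In a network with $m$ arcs, integer demands and capacities bounded by $U'$, and integer costs bounded by $C'$ in absolute value, an exact minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log U'\log C'$.

**Theorem 7** *Let $U\ge2$ be an integer that bounds $D$ and the routing costs. Suppose that each $g_a:[0,D]\to[0,U]$ is $p$-moderate and is $U$-Lipschitz on every interval $(i-1,i]$ with $i$ an integer. For $0<\varepsilon\le1$, a deterministic algorithm finds flows $\bar x^k\in\mathcal X^k$ and multipliers $\pi$ such that*

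$$L(\pi)\le v^*\le\operatorname{cost}(\bar x)\le(1+\varepsilon)L(\pi)+1/U.$$

*It solves $(p\,\varepsilon^{-1}\log(|A|U))^{O(1)}$ minimum-cost flow problems per commodity. Counting an evaluation of $g_a$ as one step, it runs in time*

$$|K|\,|A|^{1+o(1)}\,(p\,\varepsilon^{-1}\log U)^{O(1)}.$$

**Proof.** It suffices to obtain relative error $O(\varepsilon)$ for small $\varepsilon$.

We first construct menus. Let $Q$ be a large constant integer multiple of $|A|U^2$. Multiply the demands by $Q$, and define $g'_a(0)=0$ and

$$g'_a(z)=\big\lceil Q\,g_a(\lceil z\rceil/Q)\big\rceil+U+1,\qquad0<z\le QD.$$

This function exceeds $Qg_a(z/Q)$ by an amount between $U+1$ and $2(U+1)$, so it is $p$-moderate. Starting from $b_0=0$, let $b_{s+1}\le QD$ be the largest integer with $g'_a(b_{s+1})\le(1+\varepsilon)g'_a(b_s+1)$, found by binary search. Set $f_s=g'_a(b_s)$.

The resulting menu is $2p$-moderate and has $O(\varepsilon^{-1}\log(QU))$ segments. Its envelope lies between $QG_a$ and $(1+\varepsilon)QG_a+O(U)$. Choose $M=O(p^2+\varepsilon^{-1}\log(|A|U))$ so that Theorem 6 applies to every arc and the terms $O(1/M)$ in (18) are at most $\varepsilon$.

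The algorithm runs the pricing rule on all arcs for $T$ rounds. In its turn, commodity $k$ receives tariffs $\psi_a$ and solves

$$\min\Big\{Q\,c^k\cdot\xi+\sum_a\psi_a(\xi_a):\ \xi\in\mathcal X^k\Big\}.\tag{24}$$

By convex optimality, a solution $\xi^k_t$ also minimizes the linear cost $Qc^k+w^k_t$ over $\mathcal X^k$, for some vector $w^k_t$ of subgradients of the $\psi_a$ at that solution. These flows and subgradients are its answers. The output $\bar x$ is the average of the flows over the rounds, so $\bar x^k\in\mathcal X^k$.

Let $\bar w=\frac1T\sum_tw_t$ and $W=\frac1T\sum_tw_t\cdot\xi_t$, where vectors now range over all arcs and commodities. For every feasible $x$, optimality of the answers gives

$$Q\,c\cdot\bar x+W\le(Qc+\bar w)\cdot x.$$

For every $x'\in[0,1]^{A\times K}$, summing (18) over the arcs gives

$$W\ge\bar w\cdot x'+(1-\varepsilon)Q\sum_aG_a(\bar x_a)-(1+\varepsilon)^2Q\sum_aG_a(x'_a)-O(|A|U).$$

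Put $\hat w=\bar w/((1+\varepsilon)^2Q)$. Combining the two inequalities, and minimizing over $x$ and $x'$, we get

$$\frac{1-\varepsilon}{(1+\varepsilon)^2}\operatorname{cost}(\bar x)-O\Big(\frac{|A|U}{Q}\Big)\le\sum_k\min_{x\in\mathcal X^k}(c^k+\hat w^k)\cdot x+\sum_a\min_{x\in[0,1]^K}\{G_a(x)-\hat w_a\cdot x\}.\tag{25}$$

Let $\pi^k$ be the distances from the origin of $k$ under the nonnegative lengths $c^k+\hat w^k$, truncated at the distance of its destination. The first sum in (25) is the constant term of $L(\pi)$. On an arc $a=(i,j)$, the reduced cost $c^k_a+\pi^k_i-\pi^k_j$ is at least $-\hat w^k_a$. Hence $L(\pi)$ is at least the right side of (25), which proves the accuracy claim.

Problem (24) is a linear minimum-cost flow problem with $O(M)$ parallel arcs in place of each arc. By induction, its data are multiples of $2^{-N^2}$ with $M^{O(1)}$ bits. After scaling, [4] gives an optimal flow on the same grid.

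Optimal node potentials are the distances in the residual network from an added root, joined to every node by a zero-cost arc. They are obtained by one more minimum-cost flow, which sends one unit from the root to each node with non-binding capacities. Every arc used by this flow is tight, so the distances can be read along its support. On each arc, take as the price the subgradient of $\psi_a$ nearest to the potential difference minus $Qc^k_a$. These prices satisfy the optimality condition above and lie on the grid.

Each of the $T|K|$ turns thus takes time $|A|^{1+o(1)}M^{O(1)}$, and the pricing rules take $|A||K|M^{O(1)}$ in total. ■

The proof of (25) uses no property of flows. The same number of rounds therefore suffices when the $\mathcal X^k$ are arbitrary nonempty compact convex subsets of $[0,1]^A$, provided that (24) can be solved together with its subgradients.

**Corollary 8** *Consider MCND with integer data bounded by $U$, and let $0<\varepsilon\le1$. In deterministic time $|K||A|^{1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}$, one can find multipliers $\pi$ and a feasible solution of $LP(I^+)$ of cost at most $(1+\varepsilon)L(\pi)$.*

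**Proof.** If every commodity has a path with zero facility and routing costs, these paths and $\pi=0$ solve the problem. Otherwise $v^*\ge1$, because $G_a(x)\ge f_ax^k$ for each $k$.

The costs $f_a\lceil z/u_a\rceil$ are 2-moderate and constant on each $(i-1,i]$. Apply Theorem 7 with accuracy $\varepsilon/4$ and with $\lceil4|K|U^2/\varepsilon\rceil$ in place of $U$. The additive error is then at most $(\varepsilon/4)\operatorname{cost}(\bar x)$, which gives the stated ratio. The factors $\log|K|$ are absorbed in $|A|^{o(1)}$ when $|K|$ is polynomial in $|A|$, as it is with one commodity per origin-destination pair. Otherwise, here and in the abstract, $U$ is understood to bound the total demand as well.

It remains to find the least $\bar y_a$ allowed by the capacity constraint and (2). By [2], if a point satisfying the capacity constraint violates (2), it does so for $P=\{k:\bar x^k_a>\bar y_a-\lfloor\bar y_a\rfloor\}$. It is therefore enough to sort the $\bar x^k_a$ in decreasing order and impose (2) for the $|K|$ prefixes. ■

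## 6 Limits of the Result

Ding, Kyng and Zhang [7] reduce general linear programs with polynomially bounded data and solutions to two-commodity flow. The reduction takes nearly linear time and loses a polynomial factor in accuracy. An almost-linear time, high-accuracy algorithm for multicommodity flow would thus give one for such linear programs. We show that a polylogarithmic dependence on either $1/\varepsilon$ or $p$ in Theorem 7 would give such a flow algorithm.

**Proposition 9** *Consider a feasible multicommodity flow problem with $m$ arcs, positive integer capacities $u_a$ and total demand $D$.*

*(a) There is an MCND instance with $O(m)$ arcs and one additional commodity for which every $(1+\varepsilon)$-optimal solution of $LP(I^+)$ yields flows with total overload at most $\varepsilon mD$ and total conservation error at most $2\varepsilon m$.*

*(b) There are $p$-moderate costs on the same network for which every 3-approximate solution of (3) has total overload at most $3mD/p$.*

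**Proof.** (a) Replace each arc by a path of three arcs. The middle arc has facility size $u_a+1$ and facility cost 1. Join the middle arcs into a single path by $m-1$ connector arcs. Add a commodity 0 of demand 1 from the start of this path to its end.

Facilities on all other arcs are free. Commodity 0 has routing cost $m$ on each outer arc, and each original commodity pays 1 per unit of flow on connectors. All other routing costs are zero. Feasibility of the flow problem gives $v^*\le m$.

On a middle arc, let $z$ be the flow of the original commodities. The convex function $x^0+(z-u_a)^+/D$ is at most $\lceil(z+x^0)/(u_a+1)\rceil$, so it is at most the envelope. Every path of commodity 0 uses an outer arc or all $m$ middle arcs. The cost of any solution is therefore at least $m$, plus the total overload divided by $D$, plus the original flow on connectors. Reading the flows on the middle arcs proves the claim.

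(b) Use zero routing costs. Let $g_a$ equal 1 on $(0,u_a]$ and $p$ above $u_a$. Then $v^*\le m$ and $G_a(x)\ge p\,(d\cdot x-u_a)^+/D$. ■

## 7 Conclusions

The bound shared by the residual capacity inequalities and the disaggregated 0-1 reformulation can be approximated to any fixed accuracy in time almost linear in the number of flow variables, with exact capacities and a Lagrangian certificate. Up to a small additive error, the same holds for the convex envelope bound of any costs that satisfy the moderate growth and regularity conditions of Theorem 7.

The number of rounds in our analysis is $M^{98}$. We chose the parameters to keep the estimates simple, and we make no claim of practical efficiency. It would be useful to find the true dependence on $\varepsilon$, and to test convex tariffs as a stabilization device in column-and-row generation. The corresponding bound for unsplittable flows remains open: there the arc polytope is not described by (7), on which our learning rule relies.
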